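# On the Local Rigidity of $L^p$ Gromov-Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mémoli showed that his distance $D_p$ is a metric on isomorphism classes of compact metric measure spaces. We prove that, for $1<p<\infty$, such a space is already determined by the abstract geometry of an arbitrarily small $D_p$-ball around it. This follows from a structure theorem for distance preserving maps defined on an open ball, with no surjectivity assumed. For $p\ne2$ every such map takes the product with a fixed space. For $p=2$ the metric of the extra factor may also depend affinely on the mean interpoint distance. The map is the identity if it has a fixed point, if its image has an interior point, or if it is defined on all spaces. Examples show that nontrivial factors, and the extra freedom at $p=2$, occur on every ball of finite radius.

## 1. Introduction

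Many methods of shape analysis replace a collection of shapes by the table of distances between them. It is natural to ask how much is lost in this step. Can one family of shapes be exchanged for a different family without changing any distance?

We study this question for the distances $D_p$ of [Mem07], now called Gromov-Wasserstein distances. The main result of that paper, its Proposition 6, begins by asserting that $D_p$ is a metric on the set $\mathcal G_w$ of isomorphism classes of compact metric measure spaces. Proofs appear in [Mem11]. Thus $D_p(X,Y)=0$ forces $X$ and $Y$ to be isomorphic. We strengthen this for $1<p<\infty$: it is enough that some neighbourhood of $X$ in $(\mathcal G_w,D_p)$ be isometric to a neighbourhood of $Y$, with $X$ sent to $Y$. More generally, we find the form that any distance preserving map from an open ball into $\mathcal G_w$ must take.

The geodesics and curvature of these spaces were described by Sturm [Stu23] and, in greater generality, by Bauer, Mémoli, Needham and Nishino [BMNN26]. The closest rigidity theorem is due to Lowther and to Ivanov and Tuzhilin [IT18]: the Gromov-Hausdorff space has trivial isometry group. It concerns surjective, globally defined maps, and its local version is false, since small balls around generic $n$-point spaces are isometric to each other (see the introduction of [IT18]). For Wasserstein spaces over a fixed base, Kloeckner [Klo10] found exotic isometries at $p=2$, non-surjective embeddings over the line were studied in [GTV20], and recent rigidity theorems include [Len26, ACL26]. We know of no earlier description of locally defined or non-surjective distance preserving maps for $D_p$.

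The paper is arranged as follows. Section §2 fixes notation and §3 states the results. In §4 we lift a distance preserving map to an affine map between $L^p$ spaces. In §5 the triangle inequality is used to recover a map between points from this lift. Section §6 completes the proof, §7 gives the examples, and §8 lists what remains open.

## 2. Comparing mm-spaces

Unless stated otherwise, $1<p<\infty$ is fixed and $\|\cdot\|$ is the $L^p$ norm. An *mm-space* is a compact metric space with a Borel probability measure of full support. The one-point space is denoted by $*$. Finite spaces are dense in $\mathcal G_w$, because empirical samples of a space converge to it almost surely [Mem07, Proposition 6(e)].

### 2.1. Kernels

**Definition 1** A *kernel* on a standard Borel probability space $(\Omega,\mu)$ is a symmetric function $k\in L^p(\mu\otimes\mu)$. For kernels $k,k'$ on two such spaces, put
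$$\rho(k,k')=\inf_\gamma\|k-k'\|_{L^p(\gamma\otimes\gamma)},$$
where $\gamma$ ranges over all couplings. For mm-spaces, $D_p(X,Y)=\frac12\rho(d_X,d_Y)$. A kernel $k$ *represents* $X$ if $\rho(k,d_X)=0$, and then we write $[k]=X$.

The function $\rho$ is a pseudometric and its infimum is attained [BMNN25, Theorems 26 and 29]. We also write $\rho(X,Y)=2D_p(X,Y)$. Set
$$e_k(x)=\int k(x,y)\,d\mu(y),\qquad c(k)=\int e_k\,d\mu .$$
So $c(X):=c(d_X)$ is the mean interpoint distance, called $\operatorname{diam}_1(X)$ in [Mem07].

A kernel is *metric* if it satisfies the triangle inequality for almost all triples. Every kernel representing an mm-space is metric. A metric kernel is nonnegative, and integrating the triangle inequality gives
$$|e_k(x)-e_k(y)|\le k(x,y)\le e_k(x)+e_k(y)\quad\text{a.e.}\tag{1}$$

### 2.2. A common parameter space

Let $I=\{0,1\}^{\mathbb N}$ with the uniform measure, and let $E$ be the Banach space of kernels on $I$. Every mm-space has a representative in $E$. We regard elements of $E$ as functions on the compact space $I^{(2)}$ of unordered pairs.

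At level $n$, the space $I$ splits into $N=2^n$ cylinders $C_1,\dots,C_N$. For $i<j$, let $1_{ij}$ be the indicator of the block of pairs with one point in $C_i$ and one in $C_j$. For $S\subset I$, let $\chi_S(s,t)=|1_S(s)-1_S(t)|$, and write $\chi_s=\chi_{\{s\}}$.

A *dyadic permutation* $\sigma$ permutes the cylinders of some level and keeps the later digits. With $v^\sigma=v\circ(\sigma\times\sigma)$,
$$\rho(u,v)=\inf_\sigma\|u-v^\sigma\|\qquad(u,v\in E).\tag{2}$$
By density, it suffices to check this for step kernels of one level. A coupling then enters only through a doubly stochastic matrix. That matrix can be approximated by doubly stochastic matrices with dyadic entries, and these are realized by dyadic permutations.

## 3. Distance Preserving Maps

**Definition 2** The *product* $Z\oplus X$ is the set $Z\times X$ with the product measure and the metric $d_Z+d_X$. The same notation is used for kernels.

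This operation was studied by Evans and Molchanov [EM17].

**Theorem 1** Let $1<p<\infty$, and let $B$ be an open ball of $(\mathcal G_w,D_p)$ with radius in $(0,\infty]$. Suppose that $\Phi:B\to\mathcal G_w$ satisfies
$$D_p(\Phi(X),\Phi(Y))=D_p(X,Y)\qquad\text{for all }X,Y\in B.$$

(a) If $p\ne2$, there is $Z\in\mathcal G_w$ such that $\Phi(X)=Z\oplus X$ for all $X\in B$.

(b) If $p=2$, there are kernels $z,F$ on one probability space, with $\|1+F\|=1$, such that for all $X\in B$ the kernel $z+c(X)F$ represents an mm-space and
$$\Phi(X)=[z+c(X)F]\oplus X.$$

(c) In both cases, $\Phi(X)=X$ for all $X\in B$ as soon as one of the following holds:

1. $B=\mathcal G_w$;
2. $\Phi$ has a fixed point;
3. $\Phi(B)$ has an interior point in $\mathcal G_w$.

**Corollary 1** Let $1<p<\infty$. If an isometry from a $D_p$-neighbourhood of $X$ onto a $D_p$-neighbourhood of $Y$ sends $X$ to $Y$, then $X$ and $Y$ are isomorphic. In particular, distinct open subsets of $(\mathcal G_w,D_p)$ are never isometric.

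Indeed, such an isometry carries a small ball around $X$ onto a ball around $Y$, so the third condition in (c) holds.

Throughout §§4–6, $B$ and $\Phi$ are as in Theorem 1.

## 4. Lifting to an Affine Map

Let $d_0\in E$ represent the centre of $B$, and let $R$ be the radius of $B$ measured in $\rho$. Put
$$\mathcal B=\{d\in E:\ d\text{ is metric and }\|d-d_0\|<R\}.$$
By (2), every $X\in B$ has a representative in $\mathcal B$.

Choose successively finer finite clopen partitions $\mathcal Q_j$ of $I$ such that $\mathcal Q_j$ refines level $j$ and its cells have pairwise distinct masses. Distinctness is obtained by splitting very small cylinders of different sizes off the cells. Let $V_j\subset E$ consist of the kernels that are constant on the blocks of $\mathcal Q_j$ and vanish on its diagonal blocks.

Averaging over blocks and then erasing the diagonal blocks preserves the triangle inequality. Hence $\bigcup V_j$ is dense in $E$, and $\bigcup(V_j\cap\mathcal B)$ is dense in $\mathcal B$. Elements of $V_j\cap\mathcal B$ represent finite spaces in $B$. Let $U_j$ be the interior of $V_j\cap\mathcal B$ in $V_j$. After discarding finitely many $j$, it is nonempty, convex and dense in $V_j\cap\mathcal B$.

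### 4.1. Finite spaces

**Lemma 1** Each point of $U_j$ has a neighbourhood in $U_j$ on which $\rho(d,d')=\|d-d'\|$.

*Proof.* Let $m_i$ be the masses of the cells. For a coupling matrix $\gamma$, put
$$\tau=1-\sum_i\gamma_{ii},\qquad q=\sum_i\sum_{k\ne l}\gamma_{ik}\gamma_{il}.$$
If $q=0$, then $\gamma$ is given by a mass preserving bijection, which must be the identity. If $\gamma_{ii}\ge m_i/2$ for all $i$, then $q\ge\tau\min m_i$. By compactness, there is $\kappa>0$ with $q\ge\kappa\tau$ for all $\gamma$.

Let $a>0$ be the least off-diagonal entry of $d'$. In the cost $\sum\gamma_{ik}\gamma_{i'l}|d_{ii'}-d'_{kl}|^p$, keep only the terms with $i=i'$, $k\ne l$, and those with $k=i$, $l=i'$. The cost is then at least
$$\kappa\tau a^p+\|d-d'\|^p-2\tau\|d-d'\|_\infty^p .$$
On a small neighbourhood this is at least $\|d-d'\|^p$. ∎

The next lemma uses the strict convexity argument behind Sturm's description of geodesics [Stu23].

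**Lemma 2** Let $X,Y,W$ be mm-spaces with $\rho(X,Y)=a>0$, $\rho(X,W)=b>0$ and $\rho(Y,W)=a+b$. Let $k$ represent $X$ on $\Omega$. There are unique kernels $u,v$ on $\Omega$ with
$$[k+u]=Y,\quad\|u\|=a,\qquad [k+v]=W,\quad\|v\|=b.$$
They satisfy $u/a=-v/b$.

*Proof.* Glue two copies of an optimal coupling with $Y$ and one optimal coupling with $W$, conditionally independently over $\Omega$. Write $k_1,k_2,k_W$ for the resulting kernels. Then
$$a+b\le\|k_i-k_W\|\le\|k_i-k\|+\|k-k_W\|=a+b.$$
Strict convexity gives $(k_i-k)/a=(k-k_W)/b$, so $k_1=k_2$ a.e. Given the two $\Omega$-coordinates, $k_1$ and $k_2$ are independent. They are therefore functions of these coordinates, and so is $k_W$. This proves existence.

Any admissible $u$ and $v$ satisfy $\|u-v\|\ge a+b$, hence $u/a=-v/b$. So each is unique. ∎

By a *lift over* a nonempty open set $U\subset U_j$ we mean an affine map $A$ from $V_j$ to the kernels on some probability space, with isometric linear part, such that $[Ad]=\Phi[d]$ for $d\in U$.

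**Lemma 3** There is a lift over $U_j$. If $p\ne2$, its linear part sends indicators of distinct off-diagonal blocks to disjointly supported kernels. For any two lifts $A,A'$ over the same open set, there is a coupling under which $Ad=A'd$ a.e. for every $d\in V_j$.

*Proof. Local existence.* Fix $d\in U_j$ and a representative $k$ of $\Phi[d]$. By Lemmas 1 and 2, for small $u\in V_j$ there is a unique kernel $Ku$ with
$$[k+Ku]=\Phi[d+u],\qquad\|Ku\|=\|u\|,$$
and $K(-tu)=-tKu$ for $0\le t\le1$. Extend $K$ homogeneously to $V_j$.

The diagonal coupling and Lemma 1 show that $\|Ku-Kv\|\ge\|u-v\|$. Thus $\|Kv+tKu\|^p-\|v+tu\|^p$ is nonnegative and vanishes at $t=0$. Put $Jv=|v|^{p-1}\operatorname{sgn}v$. Differentiation gives
$$\langle Ku,JKv\rangle=\langle u,Jv\rangle.\tag{3}$$
For $p=2$ this makes $K$ a linear isometry.

For $p\ne2$ we use Lamperti's disjointness criterion [Lam58]: if $1<r<2$, then
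$$\|f+g\|_r^r+\|f-g\|_r^r\le2\|f\|_r^r+2\|g\|_r^r,$$
with equality only when $fg=0$ a.e. Let $v_\alpha$ be the normalized off-diagonal block indicators, and put $f_\alpha=Kv_\alpha$. Let $\alpha\ne\beta$. If $p<2$, then $\|f_\alpha\pm f_\beta\|^p\ge2$. If $p>2$, then (3) gives
$$\langle K(v_\alpha\pm v_\beta),Jf_\alpha\pm Jf_\beta\rangle=2,$$
so $\|Jf_\alpha\pm Jf_\beta\|_r^r\ge2$ for $r=p/(p-1)$. In either case $f_\alpha f_\beta=0$.

For $u=\sum t_\alpha v_\alpha$, the kernel $w=\sum t_\alpha f_\alpha$ now satisfies $\|w\|=\|u\|$, and $\langle w,JKu\rangle=\|u\|^p$ by (3). Equality in Hölder's inequality yields $w=Ku$. Hence $K$ is a linear isometry, and we have a lift over a neighbourhood of $d$.

*Uniqueness.* Take $d$ in the common open set, and couple so that $Ad=A'd$. On the coupled space, the uniqueness of $Ku$ shows that $A=A'$ near $d$. Both maps are affine, so they agree on $V_j$.

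*Continuation.* Let $A$ be a local lift, and let $U$ be the interior of $\{d\in U_j:[Ad]=\Phi[d]\}$. Take a local lift $A'$ at a point of $U_j\cap\overline U$. The two are lifts over a common open set, so $\rho(Ad,A'd)=0$ for all $d$. The point therefore lies in $U$. As $U_j$ is connected, $U=U_j$. ∎

### 4.2. All spaces

**Proposition 1** There are an atomless standard probability space $(\Omega,\mu)$, a kernel $z$ on it, and a linear isometry $L$ from $E$ into the kernels on $\Omega$, such that $Au=z+Lu$ has the following properties.

1. For $d,d'\in\mathcal B$, the kernel $Ad$ is metric and $\rho(Ad,Ad')=\rho(d,d')$.
2. For all $u,v\in E$, $\rho(Au,Av)\le\rho(u,v)$. If $u$ represents $X\in B$, then $Au$ represents $\Phi(X)$.
3. If $p\ne2$, then $L$ sends indicators of distinct off-diagonal blocks of $\mathcal Q_j$ to disjointly supported kernels.

*Proof.* Let $A_j$ be a lift over $U_j$, on a space $\Omega_j$. By continuity, $A_{j+1}|_{V_j}$ is also a lift over $U_j$. Lemma 3 couples $\Omega_j$ and $\Omega_{j+1}$ so that these two lifts agree. Glue these couplings into a Markov measure on $\prod\Omega_j$, and multiply by $[0,1]$ to remove atoms. The lifts are now consistent, and they extend to an affine isometry $A$ on $E$.

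Property 3 follows from Lemma 3. Density gives Property 1. It also gives $[Ad]=\Phi[d]$ whenever $d\in\mathcal B$ represents an mm-space.

Let $G$ be the group of dyadic permutations $\sigma$ such that $\rho(A(u^\sigma),Au)=0$ for all $u\in E$. Suppose $\|d_0^\sigma-d_0\|<R/2$. Then $d\mapsto A(d^\sigma)$ is a lift over $\{d\in U_j:\|d-d_0\|<R/2\}$ for all large $j$. Lemma 3 and density show that $\sigma\in G$.

By absolute continuity of the integral of $|d_0|^p$, this applies to every transposition of two cylinders of sufficiently high level. These transpositions generate all dyadic permutations. The inequality in Property 2 now follows from (2). Its second assertion follows by comparing $u$ with a representative of $X$ in $\mathcal B$. ∎

## 5. Recovering Points from the Lift

### 5.1. Representing measures

Add a small positive constant $3t$ to a dyadic step kernel in $\mathcal B$, and call the result $d_1$. Any kernel with values in $[2t,4t]$ is metric. So, for $t$ small enough,
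$$d_1+tu\in\mathcal B\qquad\text{whenever }\|u\|_\infty\le1.$$
Since $A(d_1\pm tu)\ge0$, we get $|Lu|\le H\|u\|_\infty$, where $H=Ad_1/t\in L^p$.

This bound lets us represent $L$ by measures, a device familiar from the work of Kalton [Kal78]. The space $I^{(2)}$ has countably many clopen sets. For almost every $(x,y)$, the set function $C\mapsto L1_C(x,y)$ is therefore additive on them, with variation at most $H(x,y)$. It extends to a signed measure $\nu_{xy}$. By the monotone class theorem, for each bounded Borel $u$ we have a.e.
$$Lu(x,y)=\nu_{xy}(u),\qquad e_{Lu}(x)=\nu_x(u),\qquad\text{where }\nu_x=\int\nu_{xy}\,d\mu(y).$$
Apply this to the intersections of a fixed null set with all clopen sets. It follows that $|\nu_{xy}|$ vanishes on that set for almost every $(x,y)$. In particular it vanishes on the diagonal.

Let $\kappa$ be a signed measure on $I^{(2)}$ whose variation vanishes on the diagonal. As the level tends to infinity,
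$$\sum_{i<j}\kappa(1_{ij})^2\to\sum_{\alpha\in I^{(2)}}\kappa(\{\alpha\})^2,\qquad
\sum_i\kappa(\chi_{C_i})^2\to\sum_{s\in I}\kappa(\chi_s)^2,\tag{4}$$
and both sums are at most $4\|\kappa\|_{TV}^2$. Indeed, for any finite signed measure, the sum of the squared cell masses converges to the sum of the squared atoms. For the second limit, apply this to the marginal $C\mapsto\kappa(1_C(s)+1_C(s'))$.

Put $b_x(s)=\nu_x(\chi_s)$ and $\Pi(x)=\{s:b_x(s)\ne0\}$. These numbers are the atoms of the marginal of $\nu_x$. They are absolutely summable and can be enumerated measurably in $x$.

**Lemma 4** For almost every $(x,y)$, the following holds for all finite $S\subset I$:
$$|\nu_x(\chi_S)-\nu_y(\chi_S)|\le\nu_{xy}(\chi_S)\le\nu_x(\chi_S)+\nu_y(\chi_S).\tag{5}$$
Moreover, for almost every $(x,y)$ we have $b_x\ge0$, $\Pi(x)\cap\Pi(y)=\emptyset$, and
$$\nu_{xy}(\chi_s)=b_x(s)+b_y(s)\qquad\text{for all }s\in I.\tag{6}$$

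*Proof.* The point is that a small enough mass can be moved arbitrarily far without leaving the ball. Apply (1) to $A(d_1+M\chi_C)$ for the countably many pairs of a positive integer $M$ and a clopen set $C$ with $d_1+M\chi_C\in\mathcal B$. For fixed $M$, this includes every $C$ of small enough measure. Let $C$ decrease to $S$, then divide by $M$ and let $M\to\infty$. This proves (5), which implies $b_x\ge0$.

For fixed $s$, the kernel $\chi_s$ vanishes a.e., so $b_y(s)=0$ for almost every $y$. Since $\Pi(x)$ is countable, Fubini's theorem gives disjointness. The two bounds in (5) then coincide for $S=\{s\}$, which is (6). ∎

The rest of this section proves the following statement.

**Proposition 2** There is a measurable map $\pi:\Omega\to I$, with $\pi(x)\ne\pi(y)$ a.e., such that for almost every $(x,y)$
$$\nu_{xy}=\delta_{\{\pi(x),\pi(y)\}}+\kappa_{xy},$$
where $\kappa_{xy}$ has no atoms and $\kappa_{xy}(\chi_s)=0$ for all $s$. If $p\ne2$, then $\kappa_{xy}=0$.

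### 5.2. The case $p\ne2$

By Proposition 1(3), for almost every $(x,y)$ and every $j$, the measure $\nu_{xy}$ is nonzero on at most one off-diagonal block of $\mathcal Q_j$. It is thus a multiple $w(x,y)$ of a Dirac mass at a pair of distinct points.

By Lemma 4, $\#\Pi(x)+\#\Pi(y)$ is $0$ where $w=0$ and $2$ elsewhere. Since $x,y$ are independent and $L\ne0$, this forces $\#\Pi(x)=1$ a.e. Write $\Pi(x)=\{\pi(x)\}$. Equation (6) places the Dirac mass at $\{\pi(x),\pi(y)\}$ and gives
$$b_x(\pi(x))=w(x,y)=b_y(\pi(y)).$$
So $w$ is a positive constant, and $w=\|L1\|=1$. This proves Proposition 2 for $p\ne2$.

### 5.3. The case $p=2$

Disjointness of supports is no longer available. We use Proposition 1(1) on random perturbations of $d_1$ instead. Below, $\mathbb E$ is expectation over the perturbation, and limits are taken as $N=2^n\to\infty$.

**Lemma 5** For almost every $x$, the measure $\nu_x$ has no atoms.

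*Proof.* Let $\eta=\sum_{i<j}\eta_{ij}1_{ij}$ with independent uniform signs, and let $\eta'$ be an independent copy.

*Lower bound.* Let $k=(k_{ij})$ be a step kernel of level $n$. For any coupling $\gamma$, the correlation $\langle\eta,k\rangle_{\gamma\otimes\gamma}$ is an average of the sums
$$N^{-2}\sum_{i\ne j}\eta_{ij}k_{f(i)f(j)}$$
over maps $f$ from $\{1,\dots,N\}$ to itself. To see this, draw the $f(i)$ independently from the normalized rows of $\gamma$. Each of these $N^N$ sums is subgaussian with variance parameter at most $2\|k\|_\infty^2/N^2$. Hence
$$\mathbb E\sup_\gamma|\langle\eta,k\rangle_{\gamma\otimes\gamma}|=O\big(\|k\|_\infty\sqrt{\log N/N}\big).$$
Use this with $k=d_1$ and, conditionally, with $k=\eta'$. Expanding the square and using $\|\eta\|^2=1-1/N$, we obtain
$$\mathbb E\,\rho(d_1+t\eta,\,d_1+t\eta')^2\ge2t^2-o(1).\tag{7}$$

*Upper bound.* Fix a small $\varepsilon>0$. Choose a finite partition $\mathcal P$ of $\Omega$ such that $Ad_1$ is within $\varepsilon t$ of a step kernel on $\mathcal P$. Put $u=L\eta$. Split each cell into two halves of equal mass at a median of $e_u$ on that cell. Let $h=1$ on the upper halves and $h=-1$ on the lower halves. Label each point by its cell and its value of $h$. The law of the label does not depend on $\eta$. Do the same for $u'=L\eta'$.

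Couple two copies of $\Omega$ so that the labels agree and the points are conditionally independent given the label. Let $\bar u,\bar u'$ be the averages of $u,u'$ over pairs of labels. Under this coupling $\langle u,u'\rangle=\langle\bar u,\bar u'\rangle$. As $\bar u$ and $\bar u'$ are independent and identically distributed,
$$\mathbb E\langle u,u'\rangle=\|\mathbb E\bar u\|^2\ge\beta^2,\qquad\beta:=\mathbb E\int h\,e_u\,d\mu .$$
The coupling preserves $\mathcal P$, so
$$\big(\mathbb E\,\rho(Ad_1+tu,\,Ad_1+tu')^2\big)^{1/2}\le2\varepsilon t+t\sqrt{2-2\beta^2}.$$
By Proposition 1(1) and (7), $\limsup\beta^2\le3\varepsilon$.

*Conclusion.* The integral $\int h\,e_u$ is the $L^1$ distance from $e_u$ to its cell medians. It is thus at least half the $L^1$ distance from $e_u$ to its cell means. The cell means tend to zero. Indeed, the $L1_{ij}$ are orthogonal with squared norm $2/N^2$, so Bessel's inequality gives $\mathbb E(\int_Pe_u)^2\le2/N^2$ for $P\in\mathcal P$.

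Since $\varepsilon$ is arbitrary, $\mathbb E\|e_u\|_1\to0$. As $|e_u|\le e_H\in L^2$, also
$$\int\sum_{i<j}\nu_x(1_{ij})^2\,d\mu(x)=\mathbb E\|e_u\|_2^2\to0.$$
Now apply (4). ∎

Let $a_{xy}(s,s')$ be the atom of $\nu_{xy}$ at $\{s,s'\}$.

**Lemma 6** For almost every $(x,y)$, the atoms of $\nu_{xy}$ match $\Pi(x)$ bijectively with $\Pi(y)$, and $a_{xy}(s,s')=b_x(s)=b_y(s')$ on matched pairs. Consequently, the list $b_1\ge b_2\ge\dots$ of nonzero values of $b_x$ is the same for almost all $x$, and $\sum b_k^2=1$.

*Proof.* For finite $S$, the kernel $\chi_S$ equals $\sum_{s\in S}\chi_s$ minus twice the indicator of the pairs of distinct points of $S$. By Lemma 5 and (6), inequality (5) becomes
$$0\le\sum_{\{s,s'\}\subset S}a_{xy}(s,s')\le\min\Big(\sum_{s\in S}b_x(s),\ \sum_{s\in S}b_y(s)\Big).$$
Two-element sets show that the atoms are nonnegative and join $\Pi(x)$ to $\Pi(y)$. Now take $S$ to consist of one $s\in\Pi(x)$ and finitely many points of $\Pi(y)$. This gives $\sum_{s'}a_{xy}(s,s')\le b_x(s)$. Therefore
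$$\sum_{s\in\Pi(x),\,s'\in\Pi(y)}a_{xy}(s,s')^2\le\sum_sb_x(s)^2.\tag{8}$$

Since $L$ is an isometry, $\sum_{i<j}\|L1_{ij}\|^2\to1$ and $\sum_i\|L\chi_{C_i}\|^2\to2$. By (4), Lemma 4 and dominated convergence, both sides of (8) have integral $1$. So equality holds a.e. This means that each $s\in\Pi(x)$ lies in exactly one atom, whose weight is $b_x(s)$. The same holds for $y$. ∎

It remains to show that the list has only one entry. For this we examine equality in Mallows' inequality for weighted sums of independent variables [Mal72]. Let $W_2$ be the quadratic Wasserstein distance on the line. Recall that a coupling is optimal for $W_2$ exactly when its support is monotone.

**Lemma 7** The list $(b_k)$ consists of the single number $1$.

*Proof.* Let $\xi,\xi_1,\xi_2,\dots$ be independent and uniform on $\{1,2,3\}$. Consider the centred nondecreasing functions
$$f=(0,1,1)-\tfrac23,\qquad f'=(0,0,1)-\tfrac13 .$$
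Put $\varphi=f(\xi_i)$ on $C_i$ and $v(s,s')=\varphi(s)+\varphi(s')$. Define $\varphi'$ and $v'$ from $f'$ in the same way. Limits below are in probability.

*Lower bound.* Fix $0<\tau\le t/2$ smaller than half of every gap between the finitely many values of $e_{d_1}$. The law of $e_{d_1+\tau v}$ converges to that of $e_{d_1}+\tau f(\xi)$, with independent summands, and likewise for $v'$. The two limiting variables have equal means and form a monotone coupling.

Every kernel $w$ satisfies $\|w\|^2\ge2\operatorname{Var}(e_w)$, by orthogonal projection onto kernels of the form $g(x)+g(y)$ with $g$ centred. Applying this under an arbitrary coupling gives
$$\rho(d_1+\tau v,\,d_1+\tau v')\ge\sqrt2\,\tau\|f-f'\|-o(1).\tag{9}$$

*Upper bound.* Put $T(x)=\sum_sb_x(s)\varphi(s)$, and define $T'$ similarly. These functions are bounded by $\sum b_k<\infty$. By (6), $Lv(x,y)-T(x)-T(y)$ is the integral of $\varphi$ against an atomless measure of variation at most $2H(x,y)$. Its expected squared $L^2$ norm therefore tends to zero.

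Let $\alpha,\alpha'$ be the laws of the two coordinates of
$$\Big(\sum_kb_kf(\xi_k),\ \sum_kb_kf'(\xi_k)\Big).\tag{10}$$
As $\Pi(x)\cap\Pi(y)=\emptyset$, the random pair $(T(x),T(y))$ converges in law to $\alpha\otimes\alpha$ for almost every $(x,y)$. Taking second moments against continuous test functions shows that, on any fixed set of positive measure, the distribution of $T$ converges to $\alpha$. Likewise that of $T'$ converges to $\alpha'$.

Approximate $Ad_1$ by a step kernel, and couple $T$ with $T'$ optimally within each cell. Since the approximation can be made arbitrarily good,
$$\rho\big(A(d_1+\tau v),\,A(d_1+\tau v')\big)\le\sqrt2\,\tau\,W_2(\alpha,\alpha')+o(1).$$

*Conclusion.* With (9) and Proposition 1(1), this gives $W_2(\alpha,\alpha')\ge\|f-f'\|$. The coupling (10) has cost exactly $\|f-f'\|$, because $\sum b_k^2=1$. So its support is monotone.

Suppose $b_2>0$. Change $(\xi_1,\xi_2)$ from $(2,2)$ to $(3,1)$, keeping the other variables. The first coordinate of (10) falls by $b_2$ and the second rises by $b_1$. This contradicts monotonicity. ∎

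Write $\Pi(x)=\{\pi(x)\}$. Lemmas 6 and 7, together with (6), prove Proposition 2 for $p=2$.

## 6. Proof of Theorem 1

### 6.1. The product formula

Put $F=L1-1$, so that $F(x,y)=\kappa_{xy}(1)$. Then $\|1+F\|=1$, and $F=0$ if $p\ne2$.

Fix $X\in B$ and write $c=c(X)$. Draw independent points $\xi_i$ from $\mu_X$, and define $d^n\in E$ to be $d_X(\xi_i,\xi_j)$ on $C_i\times C_j$. The kernels $d^n$ represent empirical samples of $X$. By Proposition 1(2), $Ad^n$ converges to $\Phi(X)$ in $\rho$, almost surely. By Proposition 2,
$$Ad^n(x,y)=z(x,y)+d^n(\pi(x),\pi(y))+\kappa_{xy}(d^n).\tag{11}$$

The last term vanishes if $p\ne2$. If $p=2$, use Hoeffding's decomposition
$$d_X(\xi_i,\xi_j)=c+g(\xi_i)+g(\xi_j)+r(\xi_i,\xi_j),\qquad g=e_{d_X}-c.$$
The variables $g(\xi_i)$ and $r(\xi_i,\xi_j)$, $i<j$, are centred and pairwise uncorrelated. Thus $\kappa_{xy}(d^n)$ has mean tending to $cF(x,y)$, and its variance is
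$$\|g\|^2\sum_i\kappa_{xy}(\chi_{C_i})^2+\|r\|^2\sum_{i<j}\kappa_{xy}(1_{ij})^2 .$$
This tends to zero by (4) and Proposition 2. By dominated convergence, the last term of (11) tends to $cF$ in $L^2(\mu\otimes\mu)$, in probability.

Define $\theta_n:\Omega\to X$ by $\theta_n(x)=\xi_i$ when $\pi(x)\in C_i$. The middle term of (11) is $d_X(\theta_n(x),\theta_n(y))$. For Borel sets $P\subset\Omega$ and $Q\subset X$, the variable $\mu(P\cap\theta_n^{-1}Q)$ has mean $\mu(P)\mu_X(Q)$. Its variance is at most $\sum_i\mu(\pi^{-1}C_i)^2$, which tends to zero because $\pi(x)\ne\pi(y)$ a.e.

Approximate $z+cF$ in $L^p$, and $d_X$ uniformly, by step kernels. Step kernels with fixed values and converging cell masses converge in $\rho$. It follows that (11) converges to $(z+cF)\oplus d_X$, in probability. Hence this kernel represents $\Phi(X)$.

It remains to see that $z+cF$ represents an mm-space. There is a finite $X'\in B$ with $c(X')=c$: if $X$ is not finite, rescale a close finite approximation. Take a coupling of zero cost between $(z+cF)\oplus d_{X'}$ and $\Phi(X')$, and condition on one value of the $X'$-coordinate. This gives a coupling of zero cost between $z+cF$ and the compact metric space $\Phi(X')$ with some probability measure. Restrict to the support of that measure.

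Since $D_p$ is a metric on $\mathcal G_w$, parts (a) and (b) follow.

### 6.2. Removing the extra factor

We use that $z+c(X)F\ge0$ for all $X\in B$. Note also that $F\ge0$ implies $F=0$, because $\|1+F\|=1$.

*Condition 1.* Letting $c(X)\to\infty$ gives $F\ge0$. So $F=0$ and $\Phi(X)=Z\oplus X$ with $Z=[z]$. Let $2Z$ be $Z$ with its metric doubled. Couple $Z$ with the second factor of $Z\oplus2Z$. If $z_1,z_2$ are the two independent copies of $d_Z$, then
$$2\|z\|=\rho(2Z,*)=\rho(Z\oplus2Z,Z)\le\|z_1+z_2\|.$$
Strict convexity gives $z_1=z_2$ a.e., so $d_Z$ is a.e. constant. Small balls have positive measure, so the constant is zero and $Z=*$.

*Conditions 2 and 3.* Each gives some $X_0\in B$ with
$$z+c(X_0)F=0.\tag{12}$$
For a fixed point, this follows from $c(Z\oplus X)=c(Z)+c(X)$.

Under condition 3, the image contains finite spaces of every sufficiently large cardinality, obtained by splitting a point of a finite space into a tight cluster. So it contains some $\Phi(X_0)$ with $X_0\ne*$ and a prime number of points. The extra factor of this space must be $*$, which is (12).

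If $X_0\ne*$, then $B$ contains slight dilations and contractions of $X_0$. Thus $(c-c(X_0))F\ge0$ for values of $c$ on both sides of $c(X_0)$, and $F=0$. If $X_0=*$, then $z=0$ and $F\ge0$, so again $F=0$. In both cases (12) gives $z=0$, and $\Phi$ is the identity. ∎

## 7. Examples

We show that the extra factors in Theorem 1(a) and (b) do occur, so some condition such as those in (c) is needed. Let $T_r$ consist of two points of mass $\frac12$ at distance $r$. With the points labelled $s=\pm1$, its metric is $r(1-s_1s_2)/2$. Every ball of finite radius lies in a set
$$\mathcal G_w^M=\{X\in\mathcal G_w:\|d_X\|\le M\}.$$

**Proposition 3** Let $1<p<\infty$ and $M>0$.

(a) There is a constant $C_p$ such that $X\mapsto T_r\oplus X$ preserves $D_p$ on $\mathcal G_w^M$ whenever $r\ge C_pM$.

(b) If $p=2$ and $r\ge6M$, then $X\mapsto T_{r-2c(X)}\oplus X$ preserves $D_2$ on $\mathcal G_w^M$. On no open ball is this map a product with a fixed space.

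*Proof.* Matching the signs, independently of an optimal coupling of $X$ and $Y$, shows that neither map increases distances.

For the converse, take any coupling of $(s,x)$ with $(s',y)$, and let $\Delta=d_X-d_Y$ on the coupled space. It suffices to show that the cost of this coupling is at least $\|\Delta\|$.

(a) After replacing $s'$ by $-s'$ if necessary, the event $\Gamma=\{s=s'\}$ has probability at least $\frac12$. Given $\Gamma$, the sign $s$ is uniform. The two copies of the metric of $T_r$ agree unless exactly one of the two sample points lies in $\Gamma$. In that case their difference is $-rs_1s_2$.

Fix the first point outside $\Gamma$, and let the second be random in $\Gamma$. Write $\Delta=a+v$ with $a=e_{d_X}(x_1)-e_{d_Y}(y_1)$. The triangle inequality gives $|v|\le e_{d_X}(x_2)+e_{d_Y}(y_2)$, so the conditional norm of $v$ is at most $4M$. After dividing by $r$, we need only prove
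$$\mathbb E\,\psi_s(a+v)\ge0,\qquad\psi_s(a):=|a+s|^p-|a|^p,$$
for all real $a$, a uniform sign $s$, and $\|v\|$ below a threshold depending only on $p$.

Strict convexity and Taylor expansion at infinity give
$$\mathbb E\,\psi_s(a)\ge c_1(1+|a|)^{p-2},\qquad|\psi_s'(a)|\le c_2(1+|a|)^{p-2},$$
with positive constants depending on $p$. Integrate the second bound, treating $|v|\le(1+|a|)/2$ and its complement separately. This yields
$$|\psi_s(a+v)-\psi_s(a)|\le c_3(1+|a|)^{p-2}\,|v|\,(1+|v|)^{\max(p-2,0)}.$$
For $\|v\|\le1$, the expectation of the right side is at most $c_4(1+|a|)^{p-2}\|v\|$. The threshold $\min(1,c_1/c_4)$ therefore works.

(b) Put $\theta=r/2-c(X)\ge2M$ and $u=d_X-c(X)$, so that $\|u\|\le M$. The metric of the image of $X$ is $r/2+u-\theta s_1s_2$. Define $\theta'$ and $u'$ from $Y$ in the same way.

Let $m=\mathbb E\,ss'$ and $w=s-ms'$, so that $\|w\|^2=1-m^2$. Since $s'$ is independent of $y$, we have $\langle u',s_1's_2'\rangle=0$ and
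$$|\langle u',s_1s_2\rangle|=|\langle u',w_1w_2\rangle|\le M(1-m^2).$$
The same holds with $X$ and $Y$ exchanged. So the squared cost is at least
$$\|u-u'\|^2+(\theta-\theta')^2+2(1-m^2)(\theta\theta'-M\theta-M\theta').$$
The first two terms add up to $\|\Delta\|^2$, and the last is nonnegative.

Finally, every image has mean distance $r/2$, whereas $c(Z\oplus X)=c(Z)+c(X)$ is not constant on any open ball. ∎

**Remark 1** Theorem 1(c) fails for $p=\infty$. Form $X^+$ by giving $X$ total mass $\frac13$ and adding a point $o$ of mass $\frac23$ at distance $\operatorname{diam}X$ from all of $X$. In particular $*^+=*$.

Every coupling of $X^+$ and $Y^+$ charges $(o,o)$. If it charges $\{o\}\times Y$, it also charges $X\times\{o\}$. Its distortion is then at least $\max(\operatorname{diam}X,\operatorname{diam}Y)\ge2D_\infty(X,Y)$. Otherwise it comes from a coupling of $X$ and $Y$ and has the same distortion, since that distortion is at least $|\operatorname{diam}X-\operatorname{diam}Y|$. Thus $X\mapsto X^+$ preserves $D_\infty$ on all of $\mathcal G_w$ and has a fixed point.

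## 8. Conclusions

For $1<p<\infty$, an mm-space is determined by the geometry of any $D_p$-ball around it, and the identity is the only distance preserving self-map of $(\mathcal G_w,D_p)$. Balls of finite radius do have other isometric copies in $\mathcal G_w$. All of these arise by taking products, and all have empty interior.

Two questions are left open. We have not determined which factors are admissible on a given ball. We also do not know what the local and non-surjective distance preserving maps are for $p=1$, where the strict convexity used in §4 is lost.
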